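# THE CAPTURE RADIUS OF A TRUST-REGION ALGORITHM WITH A NON-MONOTONIC PENALTY PARAMETER

Claude

*Autonomous unpublished manuscript*

**Abstract.** El-Alem's trust-region algorithm lets the penalty parameter decrease, under the control of its last $N$ values. Its local theory assumes second order sufficiency. We determine how much local stability is lost without that assumption. The capture radius $\delta_N(R)$ measures how close to a minimizer the algorithm, run without its stopping test, must start in order to stay within distance $R$. We assume smooth data, independent constraint gradients, bounded Hessian approximations, and a small cap on the trust-region radius. We also assume Łojasiewicz-type inequalities under which the initial merit function is exact and grows with order $p$.

For the monotone scheme, $N=1$, the capture radius is at least $cR^{p-1}$. For general $N$ and fixed small $R$, it is bounded below independently of $N$ if $p=2$, by $\exp(-CN)$ if $p=4$, and by $\exp(-\exp(CN))$ for every $p$.

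Polynomial problems in three variables show that this dependence on $N$ is sharp. The exponential bound is attained at $p=4$ with exact Hessians. At $p=6$, with Hessian approximations accurate to third order, one problem has $\delta_N(R)=\exp(-\exp(\Theta(N/R^2)))$ for every $N\ge2$.

**Key Words:** Constrained Optimization, Trust Region, Penalty Parameter, Local Stability, Degenerate Minimizer, Lower Bound.

**AMS subject classifications.** 65K05, 90C30, 90C55.

## 1. Introduction.

We are concerned with the behavior of an algorithm near a local solution $x_\star$ of

$$(\mathrm{EQ})\qquad \text{minimize } f(x)\quad\text{subject to } h(x)=0,$$

where $f:\Re^n\to\Re$ and $h:\Re^n\to\Re^m$. All norms are 2-norms, and a subscript $k$ indicates evaluation at the iterate $x_k$. Let $l(x,\lambda)=f(x)+\lambda^Th(x)$. Where $\nabla h(x)$ has full column rank, define the least-squares multiplier and the projected gradient by

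$$\lambda(x)=\operatorname{argmin}_\lambda\|\nabla f(x)+\nabla h(x)\lambda\|,\qquad g(x)=\nabla f(x)+\nabla h(x)\lambda(x).$$

A point is stationary when $g$ and $h$ vanish there. Fletcher's merit function is

$$\Phi(x;r)=f(x)+\lambda(x)^Th(x)+r\|h(x)\|^2 .$$

Suppose that $x_\star$ is a strict local minimizer of $\Phi(\cdot\,;r)$ for every $r\ge1$. A method that takes short steps and decreases one of these functions cannot move far from $x_\star$ if it starts nearby. When $r$ moves up and down, each step decreases a different function, and this argument fails. We ask how far the iterates can then travel.

## 2. Penalty Parameters and Capture.

El-Alem (1995)[7] proposed a trust-region algorithm in which $r$ may decrease. It remembers the last $N$ values of $r$, and $N=1$ gives his earlier monotone scheme. The predicted reduction is that of Powell and Yuan (1991)[14]. He proved global convergence for every $N$. His local analysis assumes second order sufficiency, and it confines the iterates to a level set after the penalty parameter has become constant [7, Lemma 6.6]. These results do not distinguish one value of $N$ from another.

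For descent on a fixed function, second order sufficiency is not needed to confine the iterates. See the capture theorem in Bertsekas (1999)[2] and, for analytic functions, Absil, Mahony and Andrews (2005)[1].

The closest negative result that we know is due to Chamberlain (1979)[5], who showed that a line-search method with adjustable penalty weights can cycle. Instability caused by switching between Lyapunov functions is also familiar in control theory; see Branicky (1998)[3]. Gomes, Maciel and Martínez (1999)[9] proved global convergence for another non-monotone penalty scheme. Curtis, O'Neill and Robinson [6] and Goyens, Eftekhari and Boumal [10] bound the work needed to reach approximate stationarity, the latter with Fletcher's function. We know of no earlier estimate of how the memory of a penalty scheme affects the stability of a minimizer.

Under the assumptions of Section 4, and for small $R$, our results are as follows.

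| Case | Lower bound on $\delta_N(R)$ | Upper bound on a polynomial example |
|---|---|---|
| $N=1$, any $p$ | $cR^{p-1}$ | |
| $p=2$ | $cR$ | |
| $p=4$ | $\exp(-CNR^{-C})$ | $CR\exp(-cN)$, exact Hessians |
| any $p$ | $\exp(-\exp(CNR^{-C}))$ | $\exp(-\exp(cN/R^2))$, for $p=6$, $N\ge2$, inexact Hessians |

A further example with $p=6$ and exact Hessians has $\delta_N(R)\le\exp(-cN/R^2)$ for all $N\ge2$. Thus, even with exact Hessians, passing from $N=1$ to $N=2$ can turn a polynomial capture radius into an exponentially small one. In all the examples the origin is the global minimizer and the only stationary point. Along the escaping runs, the projected model Hessians are positive definite and no step is rejected.

Section 3 states the algorithm and Section 4 the assumptions. Section 5 proves the lower bounds, Section 6 constructs the examples, and Section 7 discusses the scope of the results.

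## 3. The Trust-Region Algorithm.

We restate the algorithm of [7]. As in the local analysis of that paper, the stopping test is removed. The constants are $\tau\in(0,1]$, $0<\eta_1<\eta_2<1$, $\rho>0$, $\Delta_*>0$, and an integer $N\ge1$.

**3.1. The Trial Step.** Let $\bar s_k$ be the minimum-norm solution of $\nabla h_k^Ts=-h_k$. The normal component is $s_k^n=\alpha_k\bar s_k$, where $\alpha_k=\min\{1,\tau\Delta_k/\|\bar s_k\|\}$, and $\alpha_k=1$ if $h_k=0$. Given a symmetric matrix $B_k$, the tangential component $s_k^t$ solves

$$\text{minimize } (g_k+B_ks_k^n)^Ts+\tfrac12s^TB_ks\quad\text{subject to }\nabla h_k^Ts=0,\ \ \|s\|\le\Delta_k. \tag{3.1}$$

The optimal value is denoted by $-Tpred_k$. The trial step is $s_k=s_k^n+s_k^t$, so $\|s_k\|\le\sqrt2\Delta_k$.

**3.2. The Penalty Parameter.** Put

$$Npred_k=\alpha_k(2-\alpha_k)\|h_k\|^2,$$

$$D_k=g_k^Ts_k+\tfrac12s_k^TB_ks_k^t+(1-\tfrac12\alpha_k)\,(\lambda(x_k+s_k)-\lambda_k)^Th_k .$$

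Start with $r_{-1}=\dots=r_{-N}=1$. The *window* at iteration $k$ is $\{r_{k-N},\dots,r_{k-1}\}$, and the *default value* is

$$\hat r_k=\min\Big\{\rho+\min_{1\le i\le N}r_{k-i},\ \max_{1\le i\le N}r_{k-i}\Big\}.$$

If $2D_k\le\hat r_kNpred_k$, then $r_k=\hat r_k$. Otherwise

$$r_k=2D_k/Npred_k+\rho>\hat r_k+\rho. \tag{3.2}$$

**3.3. The Acceptance Test.** Define

$$Ared_k=\Phi(x_k;r_k)-\Phi(x_k+s_k;r_k),\qquad Pred_k=r_kNpred_k-D_k .$$

The choice of $r_k$ gives $Pred_k\ge\frac12r_kNpred_k$. The step is accepted if $Ared_k/Pred_k\ge\eta_1$. Otherwise the trial value of $r_k$ is discarded, the radius is reduced, and the step is recomputed. The index $k$ counts accepted steps.

We use two further facts about the radius. It never exceeds $\Delta_*$, and it is not reduced when $Ared_k/Pred_k\ge\eta_2$.

Iteration $k$ is called a *raise* if (3.2) was used for its accepted step. A *run* is any finite or infinite sequence of iterates generated by these rules.

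## 4. The Assumptions.

Write $d(x)=\|x-x_\star\|$ and $E(x)=\Phi(x;1)-f(x_\star)$. Let $\Omega=\{x:d(x)\le R_0\}$. We assume the following.

1. The functions $f$ and $h$ are $C^\infty$ near $\Omega$, the matrix $\nabla h$ has full column rank on $\Omega$, and $x_\star$ is stationary.
2. There is $b>0$ with $\|B_k\|\le b$ for all $k$, and $\Delta_*\le R_0/6$.
3. There are $c_0>0$, $p\ge2$ and $q\ge1$ such that, on $\Omega$,

$$E\ge c_0\,(d^{\,p}+\|h\|^2),\qquad \|g\|+\|h\|\ge c_0\,d^{\,q}. \tag{4.1}$$

The cap on $\Delta_*$ prevents a jump out of $\Omega$. By (4.1), every merit function used by the algorithm has a strict minimum over $\Omega$ at $x_\star$.

The **capture radius** $\delta_N(R)$ is the supremum of the numbers $\delta$ such that every run with $d(x_0)<\delta$, $\Delta_0\le\Delta_*$ and $\|B_k\|\le b$ satisfies $d(x_k)\le R$ for all $k$.

The letters $c$ and $C$ denote positive constants whose values may change. They may depend on the problem, on $b$, and on the constants of the algorithm other than $N$. They never depend on $N$, $R$, or the run. The same applies to the threshold implicit in "small $R$."

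Since $\nabla E=g+\nabla\lambda\,h+2\nabla h\,h$, we have on $\Omega$

$$\|\nabla E\|\le C(\|g\|+\|h\|),\qquad E\le Cd^2. \tag{4.2}$$

Two remarks explain the scope of Assumption 3.

1) For analytic data and small $R_0$, it holds at every strict local minimizer at which $2\nabla h\nabla h^T-\nabla_x^2l$ is positive definite on the range of $\nabla h$. Indeed, this form equals $\nabla^2E(x_\star)$ on that range. If $y$ is the feasible point nearest to $x$, then $\nabla E(y)=g(y)$ is orthogonal to $x-y$. Hence $E(x)\ge f(y)-f(x_\star)+c\|x-y\|^2$. The Łojasiewicz inequalities [13] give $E\ge cd^{\,p}$ and $\|\nabla E\|\ge cE^\theta$ for some $p$ and some $\theta<1$. Now (4.1) follows from (4.2).

2) Either $p=2$ is admissible, or $p=4$ is admissible, or necessarily $p\ge6$. By the splitting lemma, $E=\|y\|^2+\kappa(\xi)$ in suitable local coordinates, with $0\le\kappa=O(\|\xi\|^4)$. If the quartic part of $\kappa$ vanishes along a line, nonnegativity forces $\kappa=O(\|\xi\|^6)$ on that line. The case $p=2$ is that of second order sufficiency.

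## 5. Lower Bounds on the Capture Radius.

Throughout this section $R\le R_0/2$, and a run is followed only up to its first iterate with $d>R$. Thus $x_k+ts_k\in\Omega$ for $|t|\le2$ at every step considered. We put

$$M(x,r)=E(x)+(r-1)\|h(x)\|^2,\qquad M_k=M(x_k,r_k).$$

Acceptance of the step gives

$$E_{k+1}\le M(x_{k+1},r_k)\le M_k. \tag{5.1}$$

### 5.1. The Predicted Reduction.

The first lemma collects estimates for one step. Let $\hat g_k$ be the projection of $g_k+B_ks_k^n$ on the null space of $\nabla h_k^T$. Then $\|\hat g_k-g_k\|\le C\|h_k\|$.

**LEMMA 5.1.** *At every iteration:*

(a) $Tpred_k\ge c\|\hat g_k\|\min\{\|s_k\|,\|\hat g_k\|\}$ *and* $D_k\le-Tpred_k+C\|s_k\|\|h_k\|$.

(b) *If $\alpha_k<1$, then $\|s_k\|\le C\alpha_k\|h_k\|$.*

(c) *If $\alpha_k=1$, then $2D_k\le g_k^Ts_k+(\lambda_{k+1}-\lambda_k)^Th_k$, with equality when $\|s_k^t\|<\Delta_k$.*

*Proof.* The Cauchy decrease estimate [7, Lemma 5.3] is $Tpred_k\ge\frac14\|\hat g_k\|\min\{\Delta_k,\|\hat g_k\|/(2b)\}$. This gives the first part of (a). The second part follows from the Lipschitz continuity of $\lambda$ and the identity

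$$D_k=-Tpred_k-\tfrac12(s_k^n)^TB_ks_k^t+(1-\tfrac12\alpha_k)(\lambda_{k+1}-\lambda_k)^Th_k .$$

If $\alpha_k<1$, then $\tau\Delta_k=\alpha_k\|\bar s_k\|\le C\alpha_k\|h_k\|$, which proves (b).

Optimality in (3.1) gives $(g_k+B_ks_k)^Ts_k^t\le0$, with equality at an interior solution. Since $g_k^Ts_k^t=g_k^Ts_k$, substitution in the definition of $D_k$ proves (c). □

The next lemma shows that a large value of $r_k$ can be produced only near stationarity.

**LEMMA 5.2.** *At every raise,*

$$r_k\|h_k\|\le C(\|s_k\|+\|h_k\|). \tag{5.2}$$

*There is a constant $r^\circ$ such that every raise with $r_k>r^\circ$ has $\alpha_k=1$ and satisfies*

$$\|h_k\|\le C\|s_k\|/r_k,\qquad \|g_k\|\le C\|s_k\|/\sqrt{r_k}, \tag{5.3}$$

$$r_k\|h_k\|^2\le\nabla E_k^Ts_k+C\|h_k\|\,(\|h_k\|+\|s_k\|^2). \tag{5.4}$$

*Proof.* At a raise $D_k>0$. By Lemma 5.1(a), $h_k\ne0$, and both $D_k$ and $Tpred_k$ are at most $C\|s_k\|\|h_k\|$. As $Npred_k\ge\alpha_k\|h_k\|^2$, we obtain

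$$r_k\le\rho+\frac{C\|s_k\|}{\alpha_k\|h_k\|}.$$

If $\alpha_k<1$, Lemma 5.1(b) bounds this by a constant $r^\circ$, and (5.2) holds.

Let $\alpha_k=1$. Then $\|h_k\|=\|\nabla h_k^Ts_k\|\le C\|s_k\|$, so $r_k\|h_k\|\le C\|s_k\|$. It follows that $Tpred_k\le C\|s_k\|^2/r_k$, and Lemma 5.1(a) gives $\|\hat g_k\|\le C\|s_k\|/\sqrt{r_k}$. This proves (5.2) and (5.3).

Finally, expanding $\lambda$ in Lemma 5.1(c) gives

$$2D_k\le\nabla E_k^Ts_k+2\|h_k\|^2+C\|h_k\|\|s_k\|^2 .$$

Since $r_k\|h_k\|^2=2D_k+\rho\|h_k\|^2$, we obtain (5.4). □

We can now bound the level to which a raise lifts the merit function.

**LEMMA 5.3.** *At every raise, $M_k\le C\sqrt{E_k}$ and $M_k\le Cr_k^{-1/q}$. If $p=4$, then also $M_k\le CE_k$.*

*Proof.* If $r_k\le r^\circ$, all three bounds follow from (4.1) and the boundedness of $E$ on $\Omega$. Let $r_k>r^\circ$.

By (5.3), $M_k\le E_k+C\|h_k\|\le C\sqrt{E_k}$. By (5.3) and (4.1), $d_k^{\,q}\le Cr_k^{-1/2}$. Hence $M_k\le Cd_k^2+C/r_k\le Cr_k^{-1/q}$.

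Now let $p=4$. By (4.1) and (5.1),

$$\|s_k\|^4\le C(E_k+E_{k+1})\le CM_k .$$

The function $\vartheta(t)=E(x_k+ts_k)$ is nonnegative on $[-1,2]$, and $|\vartheta^{(4)}|\le CM_k$ there. Adding $CM_k$ to its cubic Taylor polynomial at $0$ therefore gives a polynomial $\pi$ that is nonnegative on $[-1,2]$ and has $\pi(0)+\pi(1)\le CM_k$.

Consider the cone of polynomials of degree at most three that are nonnegative on $[-1,2]$. A member that vanishes at $0$ and $1$ has two double roots, and so is zero. By compactness, $\pi(0)+\pi(1)$ bounds all the coefficients on this cone, up to a constant factor. Thus $|\vartheta''|\le CM_k$ on $[-1,1]$.

We finish as in the proof of Glaeser's inequality [8]. For $|t|\le1$,

$$0\le E_k+t\vartheta'(0)+CM_kt^2 .$$

Taking $t=-\sqrt{E_k/M_k}$ gives $\vartheta'(0)\le C\sqrt{E_kM_k}$. Then (5.4) yields $M_k\le E_k+C\sqrt{E_kM_k}$, and hence $M_k\le CE_k$. □

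### 5.2. The Behavior of the Default Value.

Let $k_1<k_2<\cdots$ be the raises. The following lemma uses only the rules of Section 3.2.

**LEMMA 5.4.**

(a) *The sequence $\hat r_k$ is nondecreasing, and $\hat r_k\le r_j+\rho$ for $k-N\le j<k$. In particular, $\hat r_k\le1+\rho$ for $k<N$.*

(b) $r_{k_i}\ge\min\{1,\rho\}\,i/N$.

(c) *If $j>k$ and there is no raise strictly between $k$ and $j$, then $\hat r_j\le\hat r_{k+1}+\rho$.*

(d) *If $N\ge2$ and no even iteration before $k$ is a raise, then $\hat r_k\le1+\rho+2\rho k/N$.*

*Proof.* (a) Since $r_k\ge\hat r_k$, the minimum of the window never decreases, and the maximum of the next window is at least $\hat r_k$. This proves monotonicity. The upper bounds follow from the definition.

(b) Let $k$ be a raise. The window at iteration $k+N$ has minimum at least $\hat r_k$ and maximum greater than $\hat r_k+\rho$. Hence $\hat r_{k+N}\ge\hat r_k+\rho$. As $k_{i+N}\ge k_i+N$, we get $\hat r_{k_i}\ge1+\rho\lfloor(i-1)/N\rfloor$.

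(c) For $k+2\le j\le k+N+1$, the window contains $r_{k+1}=\hat r_{k+1}$, and (a) applies. For larger $j$ it contains only default values, so $\hat r_j\le\hat r_{j-1}$.

(d) For $k\ge N$, one of $k-N$ and $k-N+1$ is even. By (a), $\hat r_k\le\rho+\hat r_{k-N+1}$. The claim follows by induction, because $2(N-1)\ge N$. □

The merit function can grow between raises, since the default value can increase. The total growth is at most a constant factor. The proof divides the merit function by its penalty weight, a standard device; see, for example, Byrd, Gilbert and Nocedal (2000)[4].

**LEMMA 5.5.** *Put $m_0=E_0$ and $m_i=M_{k_i}$ for $i\ge1$. If exactly $i$ raises precede iteration $j$, then $E_j\le Cm_i$.*

*Proof.* Before the first raise the penalty parameter equals $1$, so the case $i=0$ is clear. By (4.1), the quotient

$$Q(x,r)=\frac{M(x,r)}{r-1+c_0}=\|h(x)\|^2+\frac{E(x)-c_0\|h(x)\|^2}{r-1+c_0} \tag{5.5}$$

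is nonincreasing in $r\ge1$. Let $k=k_i$ and $\gamma=1+\rho/c_0$. Since $\hat r_{k+1}\le r_k+\rho$, (5.1) and (5.5) give $M(x_{k+1},\hat r_{k+1})\le\gamma M_k$.

For $k<\nu<j$, step $\nu$ is accepted with the default value. Therefore

$$Q(x_{\nu+1},\hat r_{\nu+1})\le Q(x_{\nu+1},\hat r_\nu)\le Q(x_\nu,\hat r_\nu).$$

With Lemma 5.4(c), this gives $E_j\le M(x_j,\hat r_j)\le\gamma^2M_k$. □

### 5.3. The Main Lower Bounds.

We first treat the monotone scheme.

**THEOREM 5.6.** *Under Assumptions 1–3, $\delta_1(R)\ge cR^{p-1}$ for small $R$.*

*Proof.* Let $d_0\le R$, and let $j$ be the first index with $d_j>R$. For $N=1$ we have $\hat r_k=r_{k-1}$, so $r_k$ is nondecreasing and $Q(x_k,r_{k-1})$ is nonincreasing. By (5.5) and (4.2), $\|h_k\|\le Cd_0$. At a raise, (5.2) also gives $\|h_k\|\le Cd_j/r_k$. Summing (5.1), we obtain

$$c_0d_j^{\,p}\le E_0+\sum_{k<j}(r_k-r_{k-1})\|h_k\|^2\le Cd_0^2+C\int_0^\infty\min\{d_0,d_j/r\}^2\,dr\le Cd_0d_j .$$

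Hence $d_0\ge cR^{p-1}$. □

The next theorem covers every memory length.

**THEOREM 5.7.** *Under Assumptions 1–3, the following hold for all $N\ge1$ and all small $R$.*

(a) *If $p=2$, then $\delta_N(R)\ge cR$.*

(b) *If $p=4$, then $\delta_N(R)\ge\exp(-CNR^{-4q})$.*

(c) *For every $p$, $\delta_N(R)\ge\exp(-\exp(CNR^{-pq}))$.*

*If, for some $\beta>0$, every raise satisfies $M_k\le Cr_k^{-\beta}$, then $pq$ may be replaced by $p/\beta$ in* (c).

*Proof.* We begin with (b) and (c). Lemma 5.3 allows $\beta=1/q$. Suppose that a run first has $d_j>R$ after exactly $i$ raises. By Lemma 5.5 and (4.1), $m_i\ge cR^p$. If $i\ge1$, Lemma 5.4(b) gives $m_i\le C(N/i)^\beta$. In every case, therefore,

$$i\le I:=CNR^{-p/\beta}.$$

Lemmas 5.3 and 5.5 give $m_{\nu+1}\le C\sqrt{m_\nu}$, and so $m_i\le Cm_0^{2^{-i}}$. Thus

$$Cd_0^2\ge m_0\ge(cR^p)^{2^I},$$

which proves (c) and the last assertion. If $p=4$, the same lemmas give $m_{\nu+1}\le Cm_\nu$. Then $m_0\ge cR^4C^{-I}$, which proves (b).

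Now let $p=2$. Then $\nabla^2E(x_\star)$ is positive definite, so (4.1) and (4.2) give $\|g\|+\|h\|\ge cd$ on $\Omega$.

At a raise with $r_k>r^\circ$, (5.3) gives $M_k\le C\|s_k\|^2/r_k$. On the other hand, $\|s_k\|^2\le C(E_k+E_{k+1})\le CM_k$. Hence $r_k\le C$. A default value never exceeds all the earlier values, so $r_k\le\bar r$ throughout the run, for a constant $\bar r$. By (5.1), $\|s_k\|\le Cd_k$.

We claim that $Pred_k\ge c\|s_k\|^2$. Fix a small constant $\epsilon>0$. If $\|h_k\|\le\epsilon d_k$, then $\|\hat g_k\|\ge cd_k$, and Lemma 5.1(a) gives

$$Pred_k\ge-D_k\ge(c-C\epsilon)\,d_k\|s_k\|.$$

If $\|h_k\|>\epsilon d_k$, we use $Pred_k\ge\frac12\alpha_k\|h_k\|^2$, together with Lemma 5.1(b) when $\alpha_k<1$. The claim follows in both cases.

Finally, $\|h_{k+1}\|\le\|h_k\|+C\|s_k\|^2$, so $\|h_{k+1}\|^2-\|h_k\|^2\le Cd_k\|s_k\|^2$. For small $R$,

$$M(x_k,\bar r)-M(x_{k+1},\bar r)\ge\eta_1Pred_k-Cd_k\|s_k\|^2\ge0 .$$

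Since $M(\cdot,\bar r)$ lies between two positive multiples of $d^2$, we have $d_k\le Cd_0$. This proves (a). □

## 6. The Examples.

In each example two kinds of step alternate. The first descends with a small penalty parameter and creates a constraint violation. The second removes the violation with a much larger penalty parameter. The resulting decrease in the penalty term pays for a move that ends farther from the minimizer than the pair began.

### 6.1. A Family of Polynomial Problems.

Write $x=(w,z)$ with $w=(u,v)\in\Re^2$, and let

$$h(x)=z-\psi(w),\qquad f(x)=F(w)+h(x)\,\ell(w). \tag{6.1}$$

Here $F$ is a positive definite form of degree $p\ge4$, $\ell$ is a quadratic form, and $\psi$ is a form of degree at least two. On the feasible set $f=F$, so the origin is the global minimizer and the only stationary point. We use $(w,h)$ as coordinates for points. Put

$$G=\nabla F+h\nabla\ell,\qquad \chi=\frac{\nabla\psi^TG}{1+\|\nabla\psi\|^2},\qquad H=\nabla^2F+h\nabla^2\ell-\chi\nabla^2\psi .$$

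Direct calculation gives

$$\lambda=\chi-\ell,\qquad g=(G,0)+\chi\nabla h,\qquad \Phi(x;r)=F+h\chi+rh^2,$$

$$\nabla_x^2l=\begin{bmatrix}H&0\\0&0\end{bmatrix}+\nabla_x\ell\,\nabla h^T+\nabla h\,\nabla_x\ell^T. \tag{6.2}$$

Near the origin $|\chi|\le C(\|w\|^p+|h|\|w\|^2)$, so $E\ge\frac12(F+h^2)$. Also $g^T(w,\nabla\psi^Tw)=pF+2h\ell$, which gives $\|w\|^{p-1}\le C(\|g\|+|h|)$. Thus Assumptions 1 and 3 hold for small $R_0$, with $q=p-1$. The matrix (6.2) vanishes at the origin, so it obeys any prescribed bound $b$ nearby.

The next lemma describes the steps for which the trust region is inactive. A superscript $+$ indicates the trial point.

**LEMMA 6.1.** *Let $B$ be the matrix* (6.2) *with $H$ replaced by a positive definite matrix $\tilde H$. Put $e=-\tilde H^{-1}\nabla F$ and $s=(e,\nabla\psi^Te-h)$. If $\|s\|<\tau\Delta$, then $s$ is the trial step, and*

$$w^+=w+e,\qquad h^+=-\big[\psi(w+e)-\psi(w)-\nabla\psi^Te\big], \tag{6.3}$$

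$$2D=\nabla F^Te-h\,\ell(e)+h(\chi^+-2\chi), \tag{6.4}$$

$$Ared-Pred=D+F-F^++h\chi-h^+\chi^+-r(h^+)^2. \tag{6.5}$$

*Proof.* The solutions of $\nabla h^Ts=-h$ are the vectors $(e,\nabla\psi^Te-h)$ with $e\in\Re^2$. For these,

$$g^Ts+\tfrac12s^TBs=\nabla F^Te+\tfrac12e^T\tilde He-h\chi .$$

The stated step minimizes this expression. Its normal and tangential components are shorter than $\tau\Delta$, so $\alpha=1$ and it is the trial step.

Formula (6.3) follows from (6.1). For (6.4), use the equality in Lemma 5.1(c), with $g^Ts=G^Te-h\chi$ and $\ell(w+e)-\ell(w)=\nabla\ell^Te+\ell(e)$. Formula (6.5) follows from $Npred=h^2$. □

All the runs below start with $\Delta_0=\Delta_*$ and have steps of length $O(R)$. We shall check that $Ared\ge Pred>0$ at every step. For small $R$, every step is then accepted, the radius stays at $\Delta_*$, and Lemma 6.1 continues to apply.

### 6.2. Exact Hessians.

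Let $K=1+\rho$. **Problem A** is (6.1) with $p=4$ and

$$F=K\big[(u^2-\tfrac32uv+v^2)^2+\tfrac54u^2v^2\big],\quad \ell=K(10u^2-16uv+10v^2),\quad \psi=(2u+v)(u+2v).$$

**Problem B** is (6.1) with $p=6$ and

$$F=u^6+7u^4v^2+7u^2v^4+v^6,\quad \ell=96(u^2-4uv+v^2),\quad \psi=\frac{8u^4+43u^3v+43uv^3+8v^4}{131}.$$

**THEOREM 6.2.** *Fix any constants $\tau,\eta_1,\eta_2,\rho,\Delta_*$. For all small $R$:*

(a) *Problem A has $\delta_N(R)\le CR\exp(-cN)$ for every $N\ge1$.*

(b) *Problem B has $\delta_N(R)\le\exp(-cN/R^2)$ for every $N\ge2$.*

*Both bounds are realized by runs with $B_k=\nabla_x^2l(x_k,\lambda_k)$ and no rejected steps.*

*Proof.* We find an expanding cycle of the leading homogeneous iteration, perturb it to an exact orbit, and check acceptance. Passing to the homogeneous part is the approach of Griewank and Osborne (1983)[11] to Newton's method at singular points.

*The homogeneous iteration.* Drop the terms containing $\chi$. Let $(a,a')=(3,4)$ for Problem A and $(a,a')=(\frac52,3)$ for Problem B.

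At $w=(a,0)$, $h=0$, the matrix $H=\nabla^2F$ is

$$9K\begin{bmatrix}12&-9\\-9&11\end{bmatrix}\quad\text{or}\quad a^4\begin{bmatrix}30&0\\0&14\end{bmatrix},$$

respectively. Both are positive definite. Euler's identity gives $e=-w/(p-1)$, so the step leads to $w=(2,0)$. It has $D=-\frac p2F<0$. The quantity $D+F-F^+$ equals $11K$ for Problem A and $a^6(\frac25-(\frac45)^6)>0$ for Problem B.

The data for the second step, from $w=(2,0)$, are as follows.

| | Problem A | Problem B |
|---|---|---|
| $h$ | $-2$ | $-1/2$ |
| $\nabla F$ | $K(32,-24)$ | $(192,0)$ |
| $(H_{11},H_{12},H_{22})$ | $K(8,-4,4)$ | $(384,192,128)$ |
| $e$ | $(-2,4)$ | $(-2,3)$ |
| $h^+$ | $0$ | $0$ |
| $\ell(e)$ | $328K$ | $3552$ |
| $D$ | $248K$ | $696$ |
| $F^+-F$ | $240K$ | $665$ |

Again $H$ is positive definite and $D+F-F^+>0$. The two steps lead from $(a,0)$ to $(0,a')$, with $h=0$ at both ends. Both problems are invariant under the exchange of $u$ and $v$. Up to this exchange, the starting vector $w$ has been multiplied by $a'/a\ge6/5$.

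*An exact orbit.* Restore the terms containing $\chi$, and write starting points as

$$w=t(a,\zeta_1),\qquad h=t^{p-2}\zeta_2 .$$

In both problems $\psi$ has degree $p-2$. Dividing $w$ by $t$ and $h$ by $t^{p-2}$ therefore leaves the equation $He=-\nabla F$ and (6.3) unchanged, except for the term $\chi\nabla^2\psi$. That term becomes an analytic perturbation of size $O(t^2)$.

Two full steps followed by the exchange of $u$ and $v$ thus define an analytic map $\Psi$ of $(t,\zeta_1,\zeta_2)$ near $0$. It satisfies $\Psi(0)=0$ and $\partial_t\Psi(0)=(a'/a,0,0)$. Its first component is $t\,\omega(t,\zeta)$, where $\omega(0)=a'/a$.

We use the unstable manifold theorem in the following form [12, Section 5]. At a fixed point of a $C^1$ map there is a local $C^1$ manifold, tangent to the sum of the generalized eigenspaces for eigenvalues of modulus greater than one, whose points have backward orbits converging to the fixed point. Neither invertibility nor hyperbolicity is required.

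Here the tangent space contains the $t$-axis, so the manifold contains points with $t>0$. We obtain points $y_j=(t_j,\zeta^{(j)})\to0$ such that

$$\Psi(y_{j+1})=y_j,\qquad t_j>0,\qquad t_j/t_{j+1}\to a'/a .$$

For small $R$, let $j$ be the last index with $t_j>R$. Start at the point $x_0$ represented by $y_{j+J}$. Then

$$\|x_0\|\le CR\,(1.1)^{-J}, \tag{6.6}$$

and $2J$ full steps lead to a point of norm greater than $R$.

*Acceptance.* Consider a pair of steps at scale $t\le R$. As $R\to0$, their scaled data converge to those computed above, uniformly in $J$. The terms containing $\chi$ in (6.4) and (6.5) are $o(t^p)$. Suppose that at these two steps

$$\hat r_k\le K\ \text{ for Problem A},\qquad \hat r_k\le c_1R^{-2}\ \text{ for Problem B}, \tag{6.7}$$

where $c_1$ is a small constant.

The first step has $D<0$. It is therefore not a raise, and $Pred>0$. For Problem A, (6.5) equals $(11K-4\hat r_k+o(1))t^4>0$. For Problem B it is at least $ct^6-C\hat r_kt^8>0$.

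The second step has $Pred\ge\frac12rh^2>0$. Moreover, $r\le\hat r_k+\rho+2D/h^2\le Ct^{4-p}$ and $h^+=o(t^{p-2})$. Hence $r(h^+)^2=o(t^p)$, and (6.5) is positive by the table.

It remains to ensure (6.7) for $k<2J$. For Problem A, take $J=\lfloor N/2\rfloor$ and use Lemma 5.4(a). For Problem B, take $J=\lfloor c_2N/R^2\rfloor$ with $c_2$ small. Since the first step of each pair is not a raise, Lemma 5.4(d) gives (6.7) by induction along the run. Both assertions now follow from (6.6). □

### 6.3. A Doubly Exponential Example.

**Problem C** is

$$\text{minimize }\ (u^2+v^2)^3+u^2(z-uv)\quad\text{subject to }\ z-uv=0 .$$

This is (6.1) with $F=\|w\|^6$, $\ell=u^2$ and $\psi=uv$. Formula (6.3) becomes $h^+=-e_1e_2$. A step with $e_2=0$ therefore lands on the feasible set however long it is.

**THEOREM 6.3.** *Fix any constants $\tau,\eta_1,\eta_2,\rho,b$, and let $\Delta_*$ be sufficiently small. For Problem C, all $N\ge2$ and all small $R$,*

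$$\exp(-\exp(CN/R^2))\le\delta_N(R)\le\exp(-\exp(cN/R^2)),$$

*whereas $\delta_1(R)\ge cR^5$. The upper bound holds for every $\Delta_*>0$. It is realized by runs with no rejected steps, positive definite projected model Hessians, and*

$$\|B_k-\nabla_x^2l(x_k,\lambda_k)\|\le C\|x_k\|^3. \tag{6.8}$$

*Proof.* The bound for $N=1$ is Theorem 5.6.

*The upper bound.* Let $A$ be a large absolute constant, chosen below. Let $J=\lfloor c_3N/R^2\rfloor$, with $c_3$ small. For $-1\le j\le J$ put

$$t_j=R\,2^{-(4/3)^{J-j}},\qquad \sigma_j=ARt_j^2 .$$

These sequences increase, $t_{j+1}^4=Rt_j^3$, and $\sigma_j/t_j\le AR^2$. Define $x_0,\dots,x_{2J}$ by

$$w_{2j}=(-1)^j(5t_j,\ \sigma_{j-1}),\qquad h_{2j}=0,$$

$$w_{2j+1}=(-1)^j(4t_j,\ -\sigma_j),\qquad h_{2j+1}=-t_j(\sigma_j+\sigma_{j-1}).$$

With $e=w_{k+1}-w_k$, these points satisfy $h_{k+1}=-e_1e_2$, as (6.3) requires. Also

$$At_{j+1}^4\le-h_{2j+1}\le2At_{j+1}^4=2ARt_j^3. \tag{6.9}$$

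We first choose the matrices. At $k=2j$ and $k=2j+1$, both $e$ and $y=-\nabla F(w_k)$ make an angle $O(AR^2)$ with $(-1)^{j+1}(1,0)$. For small $R$ we therefore have $y^Te\ge\frac12\|y\|\|e\|$. The matrix

$$\tilde H=\frac{yy^T}{y^Te}+\frac{\|y\|}{\|e\|}\Big(I-\frac{ee^T}{\|e\|^2}\Big)$$

is positive definite, satisfies $\tilde He=y$, and has norm $O(t_j^4)$. Define $B_k$ as in Lemma 6.1. The trial point is then $x_{k+1}$. Since $H=O(t_j^3)$ and $\|x_k\|\ge4t_j$, (6.8) holds. In particular $\|B_k\|\le b$ for small $R$.

Consider an odd step $k=2j+1$, and put $T=t_{j+1}$. Here $h^+=0$, $e_2=0$ and $5T\le|e_1|\le9T$. The quantities $F$, $F^+$ and $|\nabla F^Te|$ are bounded by absolute multiples of $T^6$. The terms containing $\chi$ in (6.4) and (6.5) are $o(T^6)$ as $R\to0$. By (6.9),

$$Ared-Pred\ge\big(\tfrac{25}2A-C_1-o(1)\big)T^6,$$

where $C_1$ does not depend on $A$. Fix $A$ so that this is positive. The step is then accepted whatever the penalty parameter, since $Pred\ge\frac12rh^2>0$.

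An even step $k=2j$ has $h=0$ and $D=-(3\cdot5^5+o(1))t_j^6$. It is not a raise, and $Pred>0$. Since $5^6-4^6-3\cdot5^5=2154$, formulas (6.5) and (6.9) give

$$Ared-Pred\ge\big(2154-o(1)-4A^2R^2\hat r_k\big)t_j^6 .$$

By Lemma 5.4(d), $R^2\hat r_k\le(1+\rho)R^2+4\rho c_3$. The right side above is positive when $c_3$ and $R$ are small.

Thus $x_0,\dots,x_{2J}$ is a run. It has $\|x_{2J}\|\ge5R/2$ and $\|x_0\|\le7R\,2^{-(4/3)^J}$. This proves the upper bound.

*The lower bound.* By the last assertion of Theorem 5.7, it suffices to show that $M_k\le Cr_k^{-3}$ at every raise. We may assume that $r=r_k$ is large and that $\Omega$ is small.

By Lemma 5.2, the step has the form $s=(e,\nabla\psi^Te-h)$ with $|h|\le C\|s\|/r$. Consequently $e\ne0$, $\|s\|\le C\|e\|$, and

$$|h|\le C\|e\|/r. \tag{6.10}$$

Put $\mu=\max\{\|w\|,\|w^+\|\}$, so that $\|e\|\le2\mu$. Write $\chi=\chi_0(w)+h\chi_1(w)$, where $\chi_0=O(\|w\|^6)$, $\nabla\chi_0=O(\|w\|^5)$ and $\chi_1=O(\|w\|^2)$. Then

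$$E=F+h\chi_0+h^2(1+\chi_1),\qquad \nabla E^Ts=\nabla F^Te-h\chi_0+h\nabla\chi_0^Te+O(h^2).$$

For large $r$, (5.4) therefore gives

$$rh^2\le C(\mu^6+|h|\mu^2). \tag{6.11}$$

Since $|h^+|\le\|e\|^2$, we have $E^+\ge F^+-C\mu^6\|e\|^2$. Combine this with $E^+\le E+rh^2$ and (5.4). The terms $h\chi_0$ cancel, and $|h|\mu^5\|e\|\le h^2+\mu^{10}\|e\|^2$. We obtain

$$F^+-F-\nabla F^Te\le C\mu^6\|e\|^2+Ch^2+C|h|\|e\|^2 .$$

Because $\nabla^2F\succeq6\|w\|^4I$, the left side is at least

$$6\|e\|^2\int_0^1(1-t)\|w+te\|^4\,dt\ge c\mu^4\|e\|^2 .$$

As $\mu$ is small, either $|h|\ge c\mu^2\|e\|$ or $|h|\ge c\mu^4$. In the first case (6.10) gives $\mu^2\le C/r$. In the second case (6.11) gives $r|h|\le C\mu^2$, and again $\mu^2\le C/r$.

Finally, (6.11) implies $rh^2\le C(\mu^6+\mu^4/r)$. Hence $M_k\le C(\mu^6+rh^2)\le Cr^{-3}$, as required. □

## 7. Concluding Remarks.

Under our assumptions, second order sufficiency gives El-Alem's algorithm a capture radius bounded below independently of the memory, for arbitrary bounded matrices $B_k$. This conclusion fails at the first degenerate order. For fixed small $R$, the worst-case dependence on $N$ is exponential at growth order four. It is doubly exponential at order six, and no higher order is worse. In particular, if $N$ is taken to be the iteration limit, as considered in [7, Section 3.3], no capture radius is valid for all such limits on Problem A.

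These results concern how far the iterates can move. They do not assert a failure of convergence, and they are consistent with the termination theorem of [7]. A fixed stopping tolerance would end any run that starts sufficiently close to $x_\star$.

Two questions remain open. We have not shown that the exponent $pq$ in Theorem 5.7 is best possible, although Theorem 6.3 determines the exponent for Problem C. Also, the doubly exponential example uses specially chosen matrices satisfying (6.8). We do not know whether exact Hessians can produce the same behavior on a polynomial problem.

## REFERENCES

[1] P.-A. ABSIL, R. MAHONY, and B. ANDREWS. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 16:531–547, 2005.

[2] D. P. BERTSEKAS. *Nonlinear Programming.* Second edition, Athena Scientific, Belmont, MA, 1999.

[3] M. S. BRANICKY. Multiple Lyapunov functions and other analysis tools for switched and hybrid systems. *IEEE Trans. Automat. Control*, 43:475–482, 1998.

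[4] R. H. BYRD, J. C. GILBERT, and J. NOCEDAL. A trust region method based on interior point techniques for nonlinear programming. *Math. Prog.*, 89:149–185, 2000.

[5] R. M. CHAMBERLAIN. Some examples of cycling in variable metric methods for constrained minimization. *Math. Prog.*, 16:378–383, 1979.

[6] F. E. CURTIS, M. J. O'NEILL, and D. P. ROBINSON. Worst-case complexity of an SQP method for nonlinear equality constrained stochastic optimization. arXiv:2112.14799.

[7] M. EL-ALEM. A robust trust-region algorithm with a nonmonotonic penalty parameter scheme for constrained optimization. *SIAM J. Optim.*, 5:348–378, 1995. Numbering refers to Report CRPC-TR92245, Rice University, revised 1993.

[8] G. GLAESER. Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier*, 13:203–210, 1963.

[9] F. A. M. GOMES, M. C. MACIEL, and J. M. MARTÍNEZ. Nonlinear programming algorithms using trust regions and augmented Lagrangians with nonmonotone penalty parameters. *Math. Prog.*, 84:161–200, 1999.

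[10] F. GOYENS, A. EFTEKHARI, and N. BOUMAL. Computing second-order points under equality constraints: revisiting Fletcher's augmented Lagrangian. arXiv:2204.01448.

[11] A. GRIEWANK and M. R. OSBORNE. Analysis of Newton's method at irregular singularities. *SIAM J. Numer. Anal.*, 20:747–773, 1983.

[12] M. W. HIRSCH, C. C. PUGH, and M. SHUB. *Invariant Manifolds.* Lecture Notes in Mathematics 583, Springer-Verlag, Berlin, 1977.

[13] S. ŁOJASIEWICZ. *Ensembles semi-analytiques.* Lecture notes, IHÉS, Bures-sur-Yvette, 1965.

[14] M. J. D. POWELL and Y. YUAN. A trust region algorithm for equality constrained optimization. *Math. Prog.*, 49:189–211, 1991.
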